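# Positive definiteness of Pelletier's kernel estimator on hyperbolic and other Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelletier's regression estimator on a Riemannian manifold divides a Euclidean kernel by the volume density. We ask whether this correction preserves positive definiteness, the property that keeps the spectrum of the smoothing matrix in $[0,1]$. We prove that it does on every closed real, complex, quaternionic or octonionic hyperbolic manifold, for every kernel and every bandwidth below the injectivity radius. No larger radial correction has this property. The proof also shows that every isotropic covariance function of a hyperbolic space is an isotropic covariance function of the Euclidean space of the same dimension. In contrast, preservation fails on every non-flat closed manifold with nonnegative total scalar curvature, and it fails for a generic metric.

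**Key words:** Kernel regression, Volume density, Positive definite function, Hyperbolic manifolds, Boosting, Mixing condition

## 1. Introduction

Directions, shapes and covariance structures lead to regression problems whose covariate lies in a curved space. Pelletier (2005, 2006) adapted kernel estimation to this setting by evaluating a Euclidean kernel at the geodesic distance and dividing by the volume density. Nefzi, Khardani and Yao (preprint) study the bias and variance of the resulting regression estimator for α-mixing observations. In these works, the division serves to give the kernel total mass one and to remove curvature from the leading bias.

In Euclidean space, much also depends on whether the kernel is positive definite. This property governs the admissibility of density estimators (Cline, 1988). It also decides whether the Nadaraya–Watson smoother has nonnegative spectrum, and hence whether $L_2$ boosting converges. See Cornillon et al. (2008), who attribute the sufficiency to Di Marzio and Taylor.

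On manifolds, positive definiteness is easily lost, as Feragen et al. (2015) showed for the Gaussian kernel. For compactly supported kernels without correction, Gneiting (2013) proved that it passes from $\mathbb R^3$ to the sphere $\mathbb S^3$. This was extended to all odd dimensions by Nie and Ma (2019); see also Lu and Ma (2020) and Feng and Ge (2026). In even dimensions, Ge (2026) and Huang and Zhang (2026) found counterexamples.

We ask the following question: *if a kernel is positive definite on $\mathbb R^d$, is Pelletier's corrected kernel positive definite on the manifold?*

Our main result answers yes on all closed negatively curved locally symmetric manifolds, in even and odd dimension alike. We know of no earlier theorem that transfers all positive definite kernels of $\mathbb R^d$ to a closed negatively curved $d$-manifold. We then characterize Pelletier's correction as the largest radial weight that does so, and we give two obstructions for arbitrary metrics.

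Section 2 fixes the notation and assumptions. Section 3 states three lemmas, Section 4 contains the main results, and Section 5 contains the proofs.

## 2. Preliminaries and estimators

### 2.1 Theoretical framework

We observe $(X_i,Y_i)$, $1\le i\le n$, where $Y_i$ is real and $(X_t)$ is a stationary process on a manifold $\mathcal M$ with marginal density $f$. Its strong mixing coefficients are denoted by $\alpha(n)$.

A continuous symmetric kernel $k$ is *positive definite* if all matrices $(k(x_i,x_j))$ are positive semidefinite. It is *strictly* so if they are nonsingular for distinct points. On a compact manifold, positive definiteness is equivalent to nonnegativity of the integral operator on $L^2$.

We write $\Omega_d(\|v\|)$ for the characteristic function of the uniform law on the unit sphere of $\mathbb R^d$. That of the uniform law on the unit ball is $\Omega_{d+2}(\|v\|)$, and $\Omega_d'(t)=-t\,\Omega_{d+2}(t)/d$.

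### 2.2 Geometrical setting

Throughout, $(\mathcal M,g)$ is a smooth, connected, closed Riemannian manifold of dimension $d\ge2$. It has distance $d_g$, volume $\mu_g$, Laplacian $\Delta\le0$ and injectivity radius $\mathrm{inj}$. For $d_g(x,y)<\mathrm{inj}$, the volume density $\theta_x(y)$ is the Jacobian of $\exp_x$ at $\exp_x^{-1}y$. It is symmetric in $x$ and $y$. We put
$$a(x,y)=\theta_x(y)^{-1/2}.$$
Geodesics have unit speed. The unit tangent bundle $U\mathcal M$ carries the Liouville probability measure, which is invariant under the geodesic flow.

By a *hyperbolic space* we mean a rank-one symmetric space of noncompact type. Up to scaling, its volume density is $\vartheta(d_g(x,y))$, where
$$\vartheta(t)=\Big(\frac{\sinh t}{t}\Big)^{d-1-q}\Big(\frac{\sinh 2t}{2t}\Big)^{q},\qquad q\in\{0,1,3,7\}.\tag{1}$$
If $-\Delta\psi=\lambda\psi$ on such a space, the mean of $\psi$ over the sphere of radius $t$ about $x$ is $\Phi_\lambda(t)\psi(x)$ (Helgason, 1984). Here
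$$\Phi_\lambda''+\Big(\frac{d-1}{t}+\frac{\vartheta'}{\vartheta}\Big)\Phi_\lambda'+\lambda\Phi_\lambda=0,\qquad \Phi_\lambda(0)=1,\quad\Phi_\lambda'(0)=0.\tag{2}$$
In Euclidean space the same holds with $\Phi_\lambda(t)=\Omega_d(t\sqrt\lambda)$.

### 2.3 The kernel estimator of interest

For $0<h<\mathrm{inj}$, Pelletier's kernel and regression estimator are
$$k_h(x,y)=\frac{1}{h^d\,\theta_x(y)}K\Big(\frac{d_g(x,y)}h\Big),\qquad r_n(x)=\frac{\sum_i k_h(x,X_i)Y_i}{\sum_i k_h(x,X_i)}.$$
The integral operator with kernel $k_h$ is
$$P_h\psi(x)=\int_{T_x\mathcal M}K(\|v\|)\,\psi(\exp_x hv)\,dv.\tag{3}$$

The vector of fitted values is $S_nY$, where $(S_n)_{ij}=k_h(X_i,X_j)/\sum_l k_h(X_i,X_l)$. Repeatedly smoothing the residuals gives the boosted fits $(I-(I-S_n)^m)Y$, $m\ge1$.

### 2.4 Assumptions

Let $F(\|\xi\|)$ be the Fourier transform of $K(\|\cdot\|)$ on $\mathbb R^d$, with $F$ extended evenly to $\mathbb R$.

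**H1:** $K:[0,\infty)\to\mathbb R$ is continuous and vanishes on $[1,\infty)$.

**H2:** $K(\|u-v\|)$ is positive definite on $\mathbb R^d$, that is, $F\ge0$.

**H3:** $K\ge0$ and $\int K(\|v\|)\,dv=1$.

**H4:** $\alpha(n)\to0$ and $f>0$.

We say that $\mathcal M$ has the *transfer property* if there is $h_0>0$ such that $k_h$ is positive definite for all $h<h_0$ and all $K$ satisfying **H1**–**H3**.

### 2.5 Comments

- **H2** is necessary for $k_h$ to be positive definite at arbitrarily small bandwidths. To see this, evaluate $h^dk_h$ at the points $\exp_x(hv_i)$ and let $h\to0$.
- The *spherical kernel* is the self-convolution of the uniform density on the ball of radius $1/2$. It satisfies **H1**–**H3**, with $F(\rho)=\Omega_{d+2}(\rho/2)^2$. By the asymptotics of Bessel functions, there is $c>0$ such that
$$\rho^{d+1}F(\rho)=c\big(1+\cos(\rho-(d+1)\pi/2)\big)+o(1),\qquad\rho\to+\infty.\tag{4}$$

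## 3. Auxiliary results

**Lemma 3.1.** *Let $d\ge2$ and*
$$\vartheta(t)=\prod_k(1+t^2/\ell_k^2)^{c_k},\qquad c_k,\ell_k>0,\quad\sum_k c_k\ell_k^{-2}<\infty .$$
*For every $\lambda\ge0$, the solution of (2) defines a characteristic function $v\mapsto\Phi_\lambda(\|v\|)$ on $\mathbb R^d$.*

The lemma applies to (1), because $\sinh t/t=\prod_{k\ge1}(1+t^2/(k\pi)^2)$. For real hyperbolic 3-space it can be read off the elementary formula for $\Phi_\lambda$. The closest general result we know is that of Flensted-Jensen and Koornwinder (1979), who expand products of the functions $\Phi_\lambda$ positively in the same family. Here the expansion is in Euclidean waves.

**Lemma 3.2.** *Assume **H1**. Suppose that, for some $s,\delta>0$ and some integer $N\le1/\delta$,*
$$\rho^sF(\rho)=\sum_{|j|\le N}t_je^{ij\delta\rho}+o(1),\qquad\rho\to+\infty.$$
*Let $h<\mathrm{inj}/2$ and $\varepsilon=\delta h$. Let $\gamma$ be a geodesic whose tangent vectors $\dot\gamma(j\varepsilon)$, $j\in\mathbb Z$, are distinct. If $k_h$ is positive definite, then the band matrix*
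$$\Big(t_{l-j}\,a\big(\gamma(j\varepsilon),\gamma(l\varepsilon)\big)\Big)_{j,l\in\mathbb Z},$$
*with zero entries for $|l-j|>N$, is positive semidefinite. For the spherical kernel, where $\varepsilon=h$, this implies*
$$\sum_{j=0}^{L-1}a\big(\gamma(jh),\gamma((j+1)h)\big)\le L+1\qquad\text{for all }L\ge1.\tag{5}$$

For a given geodesic, the distinctness condition excludes only countably many values of $\varepsilon$.

**Lemma 3.3** (Kwong, 2022). *If $\mathcal M$ is not flat and $\int_{\mathcal M}\mathrm{Scal}\,d\mu_g\ge0$, then*
$$\int_{U\mathcal M}\log\theta_x(\exp_xhv)<0\qquad\text{for }0<h<\mathrm{inj}.$$

## 4. Main results

### 4.1 Preservation of positive definiteness

**Theorem 4.1.** *Suppose that the universal cover of $\mathcal M$ is a Riemannian product whose factors are Euclidean or rank-one symmetric. The following are equivalent.*

*(a) The sectional curvature of $\mathcal M$ is nonpositive.*

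*(b) $k_h$ is positive definite for every $K$ satisfying **H1** and **H2** and every $h<\mathrm{inj}$.*

*(c) $\mathcal M$ has the transfer property.*

*If (a) holds and there is no Euclidean factor, then $k_h$ is strictly positive definite under **H1**–**H3**.*

The hypothesis covers all closed negatively curved locally symmetric manifolds, and all closed locally symmetric manifolds of dimension at most four. The dual statement needs no condition on the support.

**Corollary 4.1.** *If $C$ is continuous and $C(d_g(x,y))$ is positive definite on a hyperbolic space of real dimension $d$, then $C(\|u-v\|)$ is positive definite on $\mathbb R^d$.*

The next result singles out Pelletier's correction among all radial weights.

**Theorem 4.2.** *Let $\mathcal M$ be covered by a hyperbolic space, let $0<h_0\le\mathrm{inj}$, and let $w$ be continuous on $[0,h_0)$ with $w(0)=1$. The following are equivalent.*

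*(a) $w(d_g)K(d_g/h)$ is positive definite for every $K$ satisfying **H1** and **H2** and every $h<h_0$.*

*(b) $w=C/\vartheta$ on $[0,h_0)$, where $C(\|\cdot\|)$ is a characteristic function on $\mathbb R^d$.*

*In particular, every such weight satisfies $|w|\le1/\vartheta$, and the uncorrected weight $w=1$ is excluded.*

### 4.2 Obstructions for general metrics

**Theorem 4.3.**

*(i) Suppose that $\mathcal M$ is not flat and $\int_{\mathcal M}\mathrm{Scal}\,d\mu_g\ge0$. For the spherical kernel, $k_h$ fails to be positive definite for all but countably many $h<\mathrm{inj}/2$.*

*(ii) On any closed manifold of dimension at least two, the metrics with the transfer property form a meagre set in the $C^\infty$ topology.*

**Remark 4.1.** By Gauss–Bonnet and uniformization, a closed surface carries a metric with the transfer property if and only if its Euler characteristic is nonpositive. On the torus, these metrics are exactly the flat ones. Part (ii) shows that negative curvature alone does not suffice. We do not settle the case of irreducible noncompact factors of higher rank, nor whether a metric that is not locally symmetric can have the transfer property.

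### 4.3 The smoothing matrix

**Proposition 4.1.** *Assume **H1**–**H3** and fix $h<\mathrm{inj}$.*

*(i) In the situation of Theorem 4.1(a), the eigenvalues of $S_n$ lie in $[0,1]$ for every sample, and the boosted fits converge.*

*(ii) If $k_h$ is not positive definite, as in Theorem 4.3(i), and **H4** holds, then almost surely $\limsup_n\lambda_{\min}(S_n)<0$. For all large $n$, the boosted fits then diverge for every $Y$ outside a proper subspace of $\mathbb R^n$.*

## 5. Proofs

### 5.1 Proof of Lemma 3.1

We construct the mixing measure from an invariant law of a Markov chain on $[0,\infty)$. The case $\lambda=0$ is trivial, so let $\lambda>0$.

**Reduction to finite products.** Equation (2) is equivalent to the Volterra equation
$$\Phi_\lambda(t)=1-\lambda\int_0^t\!\!\int_0^u\Big(\frac zu\Big)^{d-1}\frac{\vartheta(z)}{\vartheta(u)}\Phi_\lambda(z)\,dz\,du .$$
By Gronwall's inequality, the solution is unique, and the solutions for the partial products of $\vartheta$ converge to it locally uniformly. By Lévy's continuity theorem, we may therefore assume that the product is finite.

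Put $b=2\sum_kc_k$. Then
$$\frac{t\vartheta'(t)}{\vartheta(t)}=b\,(1-\chi(t)),\qquad \chi(t)=\sum_k\frac{2c_k}{b}\,\frac{\ell_k^2}{\ell_k^2+t^2}=\mathbb E\,e^{-Wt^2},$$
where the law of $W$ is a finite mixture of exponential laws. Thus $\chi(\|v\|)$ is the characteristic function of $Z=\sqrt{2W}\,G$, with $G$ an independent standard normal vector of $\mathbb R^d$. All moments of $Z$ are finite.

**Balls and spheres.** For $y\ge0$, define
$$e_y(t)=y^{d/2}\,\Omega_{d+2}(t\sqrt y),\qquad s_y(t)=2\,\partial_ye_y(t)=d\,y^{d/2-1}\,\Omega_d(t\sqrt y).$$
Up to a constant independent of $y$, the function $e_y(\|v\|)$ is the Fourier transform of the indicator of $\{\|\xi\|^2<y\}$. Since $d\ge2$, it is $C^1$ in $y$ on $[0,\infty)$. Differentiation in $t$ gives
$$s_y'=-te_y,\qquad s_y''+\frac{d-1}{t}s_y'=-ys_y.$$
If $\mathcal L$ denotes the differential operator in (2), it follows that
$$\mathcal Ls_y=2(\lambda-y)\,\partial_ye_y+b\,(\chi e_y-e_y).\tag{6}$$
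We now identify the right side as a Markov generator acting on the variable $y$.

**The jump kernel.** Let $p_y(\xi)=\mathbb P(\|\xi+Z\|^2<y)$. This function is radial, continuous in $(y,\xi)$, and tends to zero as $\|\xi\|\to\infty$. It is nonincreasing in $\|\xi\|$: conditionally on $W$, this is the inequality of Anderson (1955) for the Gaussian measure of a translated ball.

We can therefore define a probability measure $J(y,\cdot)$ on $[0,\infty)$ by
$$J\big(y,(\|\xi\|^2,\infty)\big)=p_y(\xi),\qquad J(y,\{0\})=1-p_y(0).$$
This construction is an instance of the duality of Siegmund (1976). The measure $J(y,\cdot)$ is weakly continuous in $y$. Taking Fourier transforms in $p_y(\xi)=\int 1_{\{\|\xi\|^2<z\}}J(y,dz)$ gives
$$\chi(t)\,e_y(t)=\int e_z(t)\,J(y,dz).\tag{7}$$
Moreover, $p_y(\xi)\le\mathbb P(\sqrt y+\|Z\|>\|\xi\|)$. Hence, for $V(y)=y^d$ and every $\eta>0$,
$$JV(y)\le\mathbb E(\sqrt y+\|Z\|)^{2d}\le(1+\eta)V(y)+C_\eta.\tag{8}$$

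**The drift kernel.** Let $\tau$ be exponential with rate $b$, and put
$$Ru(y)=\mathbb E\,u\big(\lambda+(y-\lambda)e^{-2\tau}\big).$$
For $u\in C^1[0,\infty)$, write $Du(y)=2(\lambda-y)u'(y)$. Integration by parts in $\tau$ and convexity of $V$ give, respectively,
$$RDu=b\,(Ru-u),\qquad RV\le\frac b{b+2}V+\lambda^d.\tag{9}$$

**An invariant law.** Choosing $\eta$ small in (8), we obtain $JRV\le cV+C$ with $c<1$. The Cesàro averages of the laws $\delta_\lambda(JR)^n$ thus have bounded $V$-moments and are tight. Since $JR$ preserves bounded continuous functions, any weak limit $\pi$ satisfies
$$\pi JR=\pi,\qquad \pi V<\infty.$$
Also $\pi(\{0\})=0$, because $R$ gives no mass to $0$.

Fix $t$ and take $u(y)=e_y(t)$. Both $u$ and $Du$ are bounded by a multiple of $1+V$, so all the integrals below converge. By (9) and (7),
$$\pi Du=\pi JRDu=b\,(\pi u-\pi Ju)=b\,(1-\chi(t))\,\pi u .$$
Thus the right side of (6) has $\pi$-integral zero.

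Put $\Phi(t)=\int s_y(t)\,\pi(dy)$. The moment bound allows two differentiations under the integral, so $\mathcal L\Phi=0$ and $\Phi'(0)=0$. Furthermore $0<\Phi(0)<\infty$. By uniqueness,
$$\Phi_\lambda(t)=\frac{\int\Omega_d(t\sqrt y)\,y^{d/2-1}\,\pi(dy)}{\int y^{d/2-1}\,\pi(dy)} .$$
This is a mixture of characteristic functions on $\mathbb R^d$. ∎

### 5.2 Proof of Lemma 3.2

**Comparison with the wave group.** Let $A=\sqrt{-\Delta}$. Let $\zeta$ be a smooth cutoff equal to $1$ on $[0,\mathrm{inj}/2]$ and supported in $[0,\mathrm{inj})$. We use Hadamard's parametrix in the form of Canzani and Hanin (2015, Proposition 8). For $|t|<\mathrm{inj}/2$, the kernel of $e^{itA}$ is, modulo a smooth kernel,
$$\frac{\zeta(d_g(x,y))}{(2\pi)^d\,\theta_x(y)^{1/2}}\int_{T_y\mathcal M}e^{i\langle\exp_y^{-1}x,\xi\rangle+it\|\xi\|}\big(1+\sigma(t,y,\xi)\big)\,d\xi,$$
where $\sigma$ is a classical symbol of order $-1$.

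Define $E(t)$ by the same formula, with $\sigma=0$ and with $\theta_x(y)$ in place of $\theta_x(y)^{1/2}$. Write $F(\rho)=\int_{-1}^1\kappa(t)e^{it\rho}dt$, where $\kappa$ is the one-dimensional marginal of $K(\|\cdot\|)$. Fourier inversion on $T_y\mathcal M$ gives
$$P_h=\int_{-1}^1\kappa(t)E(ht)\,dt.$$

The Fourier integral operators $E(t)$ and $e^{itA}$ have the same phase, and their leading amplitudes have ratio $a(x,y)$. By the composition theorem (Hörmander, 1985, Chapter 25), $B(t)=E(t)e^{-itA}$ is a smooth family of classical pseudodifferential operators of order zero. Its principal symbol at a unit vector $v\in T_x\mathcal M$ is $a(x,\exp_xtv)$.

**Reduction modulo compact operators.** Multiply $B(t)$ by a cutoff in $t$ equal to $1$ on $[-h,h]$, and write the product as $\int\widehat B(\tau)e^{it\tau}d\tau$. The norm of $\widehat B(\tau)$ on each Sobolev space decreases rapidly in $\tau$, and
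$$P_h=\int\widehat B(\tau)\,F(h(A+\tau))\,d\tau .$$
Let $H=(1+h^2A^2)^{s/4}$. The operator $H\widehat B(\tau)H^{-1}-\widehat B(\tau)$ has order $-1$, so it is compact. By the hypothesis on $F$, the operator
$$H^2F(h(A+\tau))-\sum_jt_je^{ij\varepsilon(A+\tau)}$$
is compact too, with norm $O((1+|\tau|)^s)$. Integrating in $\tau$, we obtain
$$HP_hH=\sum_{|j|\le N}t_jB(j\varepsilon)e^{ij\varepsilon A}+\text{a compact operator}.\tag{10}$$

**Testing on wave packets.** In normal coordinates at $\gamma(0)$, let $\psi_n$ be the $L^2$-normalization of $\eta(\sqrt n\,x)e^{in\langle x,\dot\gamma(0)\rangle}$, where $\eta$ is a bump function. Put $\psi_n^l=e^{-il\varepsilon A}\psi_n$. These are smooth unit vectors tending weakly to zero.

By Egorov's theorem, every classical operator $Q$ of order zero with principal symbol $q_0$ satisfies
$$\|Q\psi_n^l-q_0(\dot\gamma(l\varepsilon))\,\psi_n^l\|\longrightarrow0.$$
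The vectors $\dot\gamma(l\varepsilon)$ are distinct, so the $\psi_n^l$ are asymptotically orthonormal. Hence (10) gives
$$\langle P_hH\psi_n^l,H\psi_n^j\rangle\longrightarrow t_{l-j}\,a\big(\gamma(j\varepsilon),\gamma(l\varepsilon)\big).$$
Since $P_h\ge0$, the limit matrix is positive semidefinite.

For the spherical kernel, (4) gives $\delta=N=1$ and $|t_{\pm1}|=t_0/2>0$. Test the matrix on a vector supported on $\{0,\dots,L\}$ whose entries have modulus one. Choose their phases successively so that every off-diagonal term is negative. This gives (5). ∎

### 5.3 Proof of Lemma 3.3

We include a short argument for completeness. Along $t\mapsto\exp_xtv$, let $\mathcal R(t)$ be the curvature operator on $v^\perp$ in a parallel frame. Let $\mathcal J''+\mathcal R\mathcal J=0$, with $\mathcal J(0)=0$ and $\mathcal J'(0)=I$. The symmetric matrix $U=\mathcal J'\mathcal J^{-1}-I/t$ satisfies
$$\operatorname{tr}U=\partial_t\log\theta_x(\exp_xtv),\qquad (t^2U)'=-t^2(\mathcal R+U^2).$$
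Let $\Lambda(t)=\int_{U\mathcal M}\log\theta_x(\exp_xtv)$, and let $\overline{\mathrm{Scal}}$ be the mean scalar curvature. Invariance of the Liouville measure gives
$$(t^2\Lambda')'=-t^2\Big(\frac{\overline{\mathrm{Scal}}}{d}+\int_{U\mathcal M}\operatorname{tr}U^2\Big)\le0 .$$
The inequality is strict for small $t>0$, because $U=-t\mathcal R(0)/3+O(t^2)$ and $\mathcal M$ is not flat. Integrating twice from $0$ proves the claim. ∎

### 5.4 Proof of Theorem 4.1

**Proof that (a) implies (b).** The factors of the universal cover are now Euclidean or hyperbolic. By the uniqueness of the de Rham decomposition, a finite-index subgroup of the deck group preserves each hyperbolic factor and the Euclidean part. Formula (3) commutes with lifting functions to a cover. We may therefore work on the corresponding finite cover.

There, the Laplacians $\Delta_i$ along the factors are well defined, symmetric and nonpositive. They commute and sum to $\Delta$. Hence $L^2$ has an orthonormal basis of smooth joint eigenfunctions, with $-\Delta_i\psi=\lambda_i\psi$ and $\lambda_i\ge0$.

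Lift such a $\psi$ to the universal cover, and apply the mean value formula of Section 2.2 in each factor. Writing $v=(v_i)$, we obtain from (3) that $P_h\psi=p\,\psi$, where
$$p=\int_{\mathbb R^d}K(\|v\|)\prod_i\Phi^{(i)}_{\lambda_i}(h\|v_i\|)\,dv.$$
Each $\Phi^{(i)}_{\lambda_i}(\|\cdot\|)$ is the characteristic function of a probability measure $m_i$. This is immediate for the Euclidean factor and is Lemma 3.1 for the others. With $m=\bigotimes_im_i$, Fubini's theorem gives
$$p=\int_{\mathbb R^d}F(h\|\xi\|)\,m(d\xi)\ge0.\tag{11}$$
Thus $P_h\ge0$.

**Strictness.** Assume **H3** and that there is no Euclidean factor. If $\lambda_i=0$, then $m_i=\delta_0$.

Suppose that $\lambda_i>0$. As $t\to\infty$, the coefficient of $\Phi'$ in (2) tends to a positive constant. Both characteristic roots of the limiting equation have negative real part, so $\Phi^{(i)}_{\lambda_i}$ decays exponentially. Hence $m_i$ has a density.

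Under $m$, the variable $\|\xi\|$ is therefore either zero or without atoms. Since $F$ is entire and $F(0)=1$, (11) gives $p>0$.

The operator $P_h$ thus commutes with $\Delta$ and is injective, on the finite cover and hence on $\mathcal M$. Choose Laplace eigenfunctions $\psi_l$ of $\mathcal M$ that diagonalize it, with eigenvalues $p_l>0$. By Mercer's theorem,
$$\iint k_h\,d\nu\,d\nu=\sum_lp_l\,|\nu(\psi_l)|^2$$
for every finite signed measure $\nu$. The $\psi_l$ span a dense subspace of $C(\mathcal M)$, so this sum is positive unless $\nu=0$.

**The other implications.** Clearly (b) implies (c). If (a) fails, there is a compact rank-one factor. Along a geodesic $\gamma$ tangent to it, the curvature operator is parallel, nonnegative and nonzero. Hence $a(\gamma(t),\gamma(t+h))$ is a constant greater than $1$, which violates (5) for large $L$. The spherical kernel therefore fails for all but countably many $h<\mathrm{inj}/2$, and (c) fails. ∎

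### 5.5 Proof of Corollary 4.1

By the Bochner–Godement theorem, $C$ is the integral of positive definite spherical functions against a finite positive measure. Each of these is a real-valued $\Phi_\lambda$ with $\Phi_\lambda\le1$, so $\lambda=-d\,\Phi_\lambda''(0)\ge0$. Lemma 3.1 applies to each of them. ∎

### 5.6 Proof of Theorem 4.2

Assume (b). The kernel $K_1(t)=C(ht)K(t)$ satisfies **H1** and **H2**, since products of positive definite functions are positive definite. Applying Theorem 4.1 to $K_1$ gives (a).

Assume (a). Let $\psi$ be a real continuous function on $\mathbb R^d$, supported in the ball of radius $h/2$, where $h<h_0$. Let $K(\|\cdot\|/h)$ be the rotational average of the autocorrelation of $\psi$. Then $K$ satisfies **H1** and **H2**. Integrating the kernel in (a) over $\mathcal M\times\mathcal M$ gives
$$0\le\int(w\vartheta)(\|v\|)K(\|v\|/h)\,dv=\iint(w\vartheta)(\|u-v\|)\,\psi(u)\psi(v)\,du\,dv .$$
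Thus $(w\vartheta)(\|u-v\|)$ is positive definite on the open ball of radius $h_0/2$. By Rudin (1970), a continuous isotropic positive definite kernel on a ball extends to one on $\mathbb R^d$. This gives (b). ∎

### 5.7 Proof of Theorem 4.3

**Proof of (i).** Fix a countable dense set of initial vectors in $U\mathcal M$. For all but countably many $h$, each of the corresponding geodesics satisfies the distinctness condition of Lemma 3.2.

Suppose that $k_h$ is positive definite for such an $h<\mathrm{inj}/2$. Then (5) holds for these geodesics and, by continuity, for all geodesics. Integrate it over $U\mathcal M$, divide by $L$, and let $L\to\infty$. This gives
$$\int_{U\mathcal M}\theta_x(\exp_xhv)^{-1/2}\le1.$$
By Jensen's inequality and Lemma 3.3, the same integral exceeds $1$, a contradiction.

**Proof of (ii).** We derive infinitely many inequalities on the jet of the metric at one point, and then violate one of them by a small perturbation.

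*Step 1: the inequalities.* For each $h\in\{1,1/2,1/3,\dots\}$, fix a smooth, even, positive definite function $\phi_h$ on $\mathbb R$, supported in $[-h/2,h/2]$, with $\phi_h(0)=1$. Suppose that $g$ has the transfer property, and take such an $h<\min(h_0,\mathrm{inj}/2)$. For $\varepsilon>0$, put
$$T(\rho)=\sum_j\phi_h(j\varepsilon)\cos(j\varepsilon\rho/h)\ge0 .$$

The function $(1-4\|v\|)_+^{d+1}$ is positive definite on $\mathbb R^d$ (Askey, 1973). Its conical singularity at the origin gives its Fourier transform $F_1$ the asymptotics $\rho^{d+1}F_1(\rho)\to c>0$. By finite propagation speed for the Euclidean wave equation, $TF_1$ is the Fourier transform of a continuous radial function supported in the ball of radius $3/4$.

Add a large multiple of the self-convolution of a smooth radial bump that is positive exactly on the open ball of radius $1/2$. After normalization, we obtain a kernel satisfying **H1**–**H3**, with $\rho^{d+1}F(\rho)=c'T(\rho)+o(1)$ and $c'>0$.

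Given a geodesic $\gamma$, apply Lemma 3.2 and let $\varepsilon\to0$ through admissible values. It follows that the smooth kernel $\phi_h(s-t)\,a(\gamma(s),\gamma(t))$ is positive definite on $\mathbb R$. Consequently,
$$I_{h,m}(g):=\partial_s^m\partial_t^m\big[\phi_h(s-t)\,a(\gamma(s),\gamma(t))\big]_{s=t=0}\ge0\qquad\text{for all }m.$$

Fix the initial point $x_0$ and the initial direction of $\gamma$. Then $I_{h,m}$ is defined and continuous on the space of all smooth metrics. The metrics with the transfer property lie in the countable union of the closed sets
$$\mathcal C_h=\{g:\ I_{h,m}(g)\ge0\text{ for all }m\}.$$
It remains to show that each $\mathcal C_h$ has empty interior.

*Step 2: the perturbation.* Take normal coordinates at $x_0$ with $\dot\gamma(0)=\partial_1$. For $m\ge2$, put
$$\tilde g=e^{2u}g,\qquad u=\beta\,x_1^{2m}\,\eta(x/\sigma),$$
where $\beta\in\mathbb R$ and $\eta$ is a bump equal to $1$ near $0$. For fixed $\beta$, we have $\tilde g\to g$ in $C^{2m-1}$ as $\sigma\to0$.

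In the notation of Section 5.3, the derivatives $\mathcal R^{(k)}(0)$ are unchanged for $k<2m-2$. By the conformal change formula for the Ricci tensor, $\operatorname{tr}\mathcal R^{(2m-2)}(0)$ changes by $-(d-1)(2m)!\,\beta$.

Iterating the integral form of the Jacobi equation gives
$$a(\gamma(s),\gamma(t))=1+\frac1{2(t-s)}\int_s^t(t-z)(z-s)\operatorname{tr}\mathcal R(z)\,dz+\cdots,$$
where the omitted terms are at least quadratic in $\mathcal R$. In the Taylor expansion at $s=t=0$, each factor $\mathcal R^{(k)}(0)$ carries degree $k+2$. Up to degree $2m$, the perturbation therefore affects only the displayed integral, and only in degree $2m$.

The coefficient of $s^mt^m$ in $(t-s)^{-1}\int_s^t(t-z)(z-s)z^{2m-2}dz$ is
$$-\frac1{2m+1}+\frac2{2m}-\frac1{2m-1}\ne0 .$$
Hence $I_{h,m}(\tilde g)=I_{h,m}(g)+c_m\beta$, with $c_m\ne0$ independent of $\sigma$.

Every $C^\infty$ neighbourhood of $g$ contains a $C^{2m-1}$ neighbourhood for some $m$. Choose $\beta$ so that $I_{h,m}(\tilde g)<0$, and then choose $\sigma$ small. The metric $\tilde g$ lies in the neighbourhood and outside $\mathcal C_h$. ∎

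### 5.8 Proof of Proposition 4.1

By **H2** and **H3**, $K(0)>0$, so $S_n$ is a well-defined stochastic matrix. It is similar to a symmetric matrix, and
$$\lambda_{\min}(S_n)=\min_{c\ne0}\frac{\sum_{i,j}c_ic_j\,k_h(X_i,X_j)}{\sum_{i,j}c_i^2\,k_h(X_i,X_j)}.\tag{12}$$
Part (i) follows from Theorem 4.1.

For (ii), there is a finite combination $\nu$ of point masses with $\iint k_h\,d\nu\,d\nu<0$. Since $f>0$, we can approximate $\nu$ weakly by measures $\psi f\,d\mu_g$ with $\psi$ continuous. Fix a $\psi$ for which the double integral remains negative.

An α-mixing process is ergodic, so the empirical measure of $X_1,\dots,X_n$ converges weakly to $f\,d\mu_g$ almost surely. With $c_i=\psi(X_i)$, the quotient in (12) therefore converges almost surely to a negative constant. For large $n$, the diagonalizable matrix $I-S_n$ has an eigenvalue greater than $1$, which gives the divergence. ∎

## References

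Anderson, T. W. (1955), 'The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities', *Proc. Amer. Math. Soc.* **6**, 170–176.

Askey, R. (1973), 'Radial characteristic functions', Technical Report 1262, Mathematics Research Center, University of Wisconsin.

Canzani, Y. and Hanin, B. (2015), 'Scaling limit for the kernel of the spectral projector and remainder estimates in the pointwise Weyl law', *Analysis & PDE* **8**, 1707–1731.

Cline, D. B. H. (1988), 'Admissible kernel estimators of a multivariate density', *Ann. Statist.* **16**, 1421–1427.

Cornillon, P.-A., Hengartner, N. and Matzner-Løber, E. (2008), 'Recursive bias estimation and $L_2$ boosting', arXiv:0801.4629.

Feng, H. and Ge, Y. (2026), 'Isotropic positive definite functions on spheres', arXiv:2604.11187.

Feragen, A., Lauze, F. and Hauberg, S. (2015), 'Geodesic exponential kernels: when curvature and linearity conflict', *Proc. IEEE CVPR*, 3032–3042.

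Flensted-Jensen, M. and Koornwinder, T. H. (1979), 'Jacobi functions: the addition formula and the positivity of the dual convolution structure', *Ark. Mat.* **17**, 139–151.

Ge, Y. (2026), 'Isotropic positive definite functions on spheres: even-dimensional Gneiting's problem', arXiv:2608.22173.

Gneiting, T. (2013), 'Strictly and non-strictly positive definite functions on spheres', *Bernoulli* **19**, 1327–1349.

Helgason, S. (1984), *Groups and Geometric Analysis*, Academic Press.

Hörmander, L. (1985), *The Analysis of Linear Partial Differential Operators IV*, Springer.

Huang, W. and Zhang, H. (2026), 'Exact-support counterexamples to Euclidean-to-spherical transfer of positive definiteness in even dimensions', arXiv:2608.25639.

Kwong, K.-K. (2022), 'Effect of the average scalar curvature on Riemannian manifolds', arXiv:2209.00237.

Lu, T. and Ma, C. (2020), 'Isotropic covariance matrix functions on compact two-point homogeneous spaces', *J. Theoret. Probab.* **33**, 1630–1656.

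Nefzi, W., Khardani, S. and Yao, A.-F. (preprint), 'Nonparametric regression on Riemannian manifold under α-mixing process'.

Nie, Z. and Ma, C. (2019), 'Isotropic positive definite functions on spheres generated from those in Euclidean spaces', *Proc. Amer. Math. Soc.* **147**, 3047–3056.

Pelletier, B. (2005), 'Kernel density estimation on Riemannian manifolds', *Statist. Probab. Lett.* **73**, 297–304.

Pelletier, B. (2006), 'Non-parametric regression estimation on closed Riemannian manifolds', *J. Nonparametr. Stat.* **18**, 57–67.

Rudin, W. (1970), 'An extension theorem for positive-definite functions', *Duke Math. J.* **37**, 49–53.

Siegmund, D. (1976), 'The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes', *Ann. Probab.* **4**, 914–924.
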